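# FUNCTIONAL ANOVA MODELS FOR GENERALIZED REGRESSION WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a possibly misspecified functional ANOVA model whose predictor is confined to a compact interval and whose log-likelihood need not be concave. The design density and the conditional mean are assumed to be $p$-smooth, but the components in the model may be arbitrary measurable functions. A best approximation in the model always exists. A maximum smoothed likelihood estimate falls short of it in expected log-likelihood by $O(n^{-p/(2p+d)})$, where $d$ is the largest number of continuous covariates in an interaction. Suppose also that the density is bounded below and the true predictor stays inside the interval. Then Stone's rate $n^{-2p/(2p+d)}$ is attained by this estimate under concavity, and by an average of two fitted models without it. For a single fitted model, every nonconcave family makes the slower rate minimax in certain models with two binary factors. With continuous covariates and $p>d/2$, an unsaturated model containing all main effects admits Stone's rate if and only if the family is concave.

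*Key words and phrases.* Dimensionality reduction, exchangeable arrays, link function, minimax regret, misspecification, smoothed likelihood.

## 1. Introduction

The dimensionality reduction principle of Stone (1986, 1994) concerns a function of many variables that is approximated by a sum of functions of at most $d$ variables. It asserts that the best such approximation can be estimated at the $d$-dimensional rate, whether or not the model is correct. Huang (1996) proved the principle for generalized regression with general approximating spaces. His theorem requires that the log-likelihood be concave in the predictor, that a best approximation $\eta^*$ exist, and that the approximating spaces come uniformly close to $\eta^*$. He points out that concavity is central to the argument and appears restrictive.

Concavity fails for normal responses with the logarithmic link, gamma responses with the identity link, and binary responses with the Cauchy link. For a misspecified model, the other two hypotheses are then also in doubt. Weak compactness no longer gives a maximizer. Moreover, as our constructions show, maximizers need not be unique or continuous even when the distribution is infinitely smooth. This paper asks how much of the principle survives, and whether concavity is needed for the conclusion or only for the proof.

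We place the smoothness assumption on the distribution of the data and assume nothing about $\eta^*$. An estimate is judged by its *regret*: the amount by which its expected log-likelihood falls below the best value over all measurable members of the model with range in a given compact interval $K$. Under Conditions 1 and 2 below, we prove the following.

1. A best approximation exists for every link.
2. For every link, a member of the model can be selected with regret $O(n^{-p/(2p+d)})$. The exponent does not involve the total number of covariates.
3. Under concavity, the same estimate has regret $O(n^{-2p/(2p+d)})$. Without concavity, this rate is attained by averaging two members of the model on the scale of the natural parameter.
4. For a single member, the rate in item 2 is exact for every nonconcave family in certain models with two binary factors. It is also exact in models with sufficiently many continuous covariates and all main effects, for smooth families in which concavity fails on both sides of the truth. If the covariates are continuous and $p>d/2$, every nonconcave family rules out Stone's rate in every unsaturated model with all main effects.

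As an illustration, take a normal response with the logarithmic link and the model
$$h(x,z_1,z_2)=h_0(x)+h_1(x)z_1+h_2(x)z_2,\qquad x\in[0,1],\quad z_1,z_2\in\{0,1\}.$$
The minimax regret has order $n^{-2p/(2p+1)}$ if the length of $K$ is at most $\log 2$, and order $n^{-p/(2p+1)}$ if it is larger.

Most of the rate theory for misspecified ANOVA models assumes concavity; see also Huang (2001) and Huang and Su (2021). Nonconvex criteria have been studied by Horowitz and Mammen (2007) for correctly specified models with unknown links, by Mei, Bai and Montanari (2018) for parametric models, and by Cattaneo, Feng and Shigida (2024) for saturated models. In those settings the target is smooth or finite-dimensional by assumption.

Several of our tools have earlier sources. Maximizing a smoothed criterion over all additive functions is the idea of smooth backfitting [Mammen, Linton and Nielsen (1999); Yu, Park and Mammen (2008), for concave quasi-likelihoods]. That smoothing can enlarge the classes over which an empirical process is controlled appears in Giné and Nickl (2008). Klopp and Verzelen (2019) found a related reduction of dimension in the cut norm. The averaging of two fits follows Audibert (2007) and Kanade, Rebeschini and Vaškevičius (2024), and the quadratic offset in Lemma 5.2 follows Liang, Rakhlin and Sridharan (2015). The cost $n^{-1/2}$ of a tie between two best approximations goes back to Lee, Bartlett and Williamson (1998). The existence proof combines limits of exchangeable arrays [see Austin (2008)] with an elimination of randomization in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

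The main step in the upper bounds is to write the smoothed likelihood as an average over shifted grids. On a grid with $J$ points per axis, the whole model has dimension $O(J^d)$, so $\eta^*$ never has to be approximated. The main step in the lower bounds is to turn a failure of concavity into a continuum of ties that can be broken independently.

Section 2 contains the results and Section 3 some auxiliary facts. Existence is proved in Section 4, the upper bounds in Section 5, and the lower bounds in Section 6.

## 2. Statement of Results

### 2.1. Model assumptions

Let $e^{B(t)y-C(t)}\rho(dy)$, $t\in\mathcal I$, be a nondegenerate exponential family. Here $\mathcal I$ is an open interval, $B$ is twice continuously differentiable, and $B'>0$. The mean $A=C'/B'$ then has a positive continuous derivative. Fix a compact interval $K=[k_-,k_+]\subset\mathcal I$ of positive length.

Put $\ell(y,t)=B(t)y-C(t)$, and let primes on $\ell$ denote derivatives in $t$. Then
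$$\ell'(y,t)=B'(t)\{y-A(t)\},\qquad \ell''(A(t),t)=-B'(t)A'(t)<0,\tag{1}$$
and hence
$$\ell(A(\xi),\xi)-\ell(A(\xi),t)\asymp(t-\xi)^2,\qquad \xi,t\in K.\tag{2}$$

The covariate vector $X$ takes values in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$. Each $\mathcal X_l$ is either $[0,1]$ (a *continuous covariate*) or a finite set (a *factor*). Integrals over $\mathcal X$ and the $L_2$ norm $\|\cdot\|$ refer to the uniform probability measure $\nu$.

Let $\mathcal S$ be a collection of subsets of $\{1,\dots,L\}$ that is closed under taking subsets. Let $d\ge1$ be the largest number of continuous covariates in a member of $\mathcal S$. Set
$$H=\Big\{\sum_{s\in\mathcal S}h_s(x_s): h_s\text{ real-valued and Borel}\Big\},\qquad H_K=\{h\in H: h\in K\text{ a.e.}\}.$$

Fix $p>0$ and let $m$ be the largest integer less than $p$. A function is *$p$-smooth with constant $M$* if its derivatives of orders $0,\dots,m$ in the continuous covariates are bounded by $M$, and those of order $m$ are Hölder with exponent $p-m$ and constant $M$. Write $\mu(x)=E(Y\mid X=x)$.

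**Condition 1.** $X$ has a density $f$ relative to $\nu$. The functions $f$ and $\mu$ are $p$-smooth with constant $M$, and $\operatorname{var}(Y\mid X)\le M$.

**Condition 2.** $f\ge1/M$, and $\mu=A(\eta)$ with $k_-+1/M\le\eta\le k_+-1/M$.

The conditional law of $Y$ need not belong to the exponential family, and $\eta$ need not belong to $H$. With $q=f\mu$, define
$$\Lambda(h)=E\ell(Y,h(X))=\int\{qB(h)-fC(h)\},\qquad V=\sup_{h\in H_K}\Lambda(h).$$
The regret of $h$ is $R(h)=V-\Lambda(h)$. A *best approximation* is a member of $H_K$ with zero regret. If the function $\eta^*$ of Huang (1996) exists and has range in $K$, it is a best approximation in this sense.

**Theorem 2.1.** *Under Condition 1, a best approximation $\eta^*$ exists. If it is essentially unique, then $\|h_j-\eta^*\|\to0$ for every sequence $h_j\in H_K$ with $R(h_j)\to0$.*

### 2.2. Maximum smoothed likelihood estimation

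Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Divide the range of each continuous covariate into $J=\lceil n^{1/(2p+d)}\rceil$ equal intervals. A *cell* is a product of such intervals and of single levels of the factors.

Let $\Pi$ be the orthogonal projection in $L_2(\nu)$ onto the functions that are, on each cell, polynomials of degree at most $m$ in each continuous covariate. The *smoothed log-likelihood* is
$$\tilde\Lambda(h)=\frac1n\sum_{i=1}^n\big\{Y_i\,\Pi[B\circ h](X_i)-\Pi[C\circ h](X_i)\big\}.$$
The smoothing acts on all covariates at once, and most cells may be empty.

Let $\hat\eta$ maximize $\tilde\Lambda$ over $H_K$ to within $1/n$. Given $\kappa>0$, let $(\hat h_1,\hat h_2)$ maximize
$$\tilde\Lambda(h_1)+\tilde\Lambda(h_2)+\kappa\|B(h_1)-B(h_2)\|^2$$
over $H_K\times H_K$ to within $1/n$, and set
$$\bar\eta=B^{-1}\big(\tfrac12B(\hat h_1)+\tfrac12B(\hat h_2)\big).$$
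The estimate $\bar\eta$ takes values in $K$ but need not belong to $H$. By separability of $L_2(\nu)$, the suprema can be taken over a fixed countable set, so both estimates can be chosen measurably.

### 2.3. Rates of convergence

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\mathcal X,\mathcal S,p,M,B,C,K$ and $\kappa$. They do not depend on $n$, and in the upper bounds they do not otherwise depend on the distribution.

**Theorem 2.2.** *Under Condition 1,*
$$E\sup_{h\in H_K}|\tilde\Lambda(h)-\Lambda(h)|\lesssim n^{-p/(2p+d)}\qquad\text{and}\qquad ER(\hat\eta)\lesssim n^{-p/(2p+d)}.$$
*This remains true if $K$ is any interval, bounded or not, and $B,C$ are arbitrary functions of bounded variation on $K$.*

**Remark 1.** For $Y\in\{0,1\}$, take $K=\mathbb R$, $C(t)=1\{t>0\}$ and $B=2C$. Then $R$ is the excess misclassification probability over the best rule $1\{h>0\}$, $h\in H$. Thus the error of the best additive classifier with arbitrary measurable components is approached at the rate $n^{-p/(2p+1)}$ for every fixed $L$. The Bayes rule need not be additive.

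**Definition.** The family is *concave on $K$* if
$$B''(\xi)A(\eta)-C''(\xi)\le0\qquad\text{for all }\xi,\eta\in K.\tag{3}$$
It is *two-sided nonconcave on $K$* if (3) fails for some pair with $\xi<\eta$ and for some pair with $\xi>\eta$.

Assumption (5) of Huang (1996) implies (3).

**Theorem 2.3.** *Suppose Conditions 1 and 2 hold.*

(i) *If the family is concave on $K$, or if $\eta\in H$, then $\eta^*$ is essentially unique and*
$$ER(\hat\eta)+E\|\hat\eta-\eta^*\|^2\lesssim n^{-2p/(2p+d)}.$$

(ii) *For every family, if $0<\kappa\le\min_K(A'/B')/(8M)$, then*
$$E\max\{R(\bar\eta),0\}\lesssim n^{-2p/(2p+d)}.$$

**Remark 2.** In (i), the ANOVA components relative to $\nu$ converge at the same rate, by orthogonality. There is no restriction $p>d/2$, and $\eta^*$ may touch the endpoints of $K$. On the other hand, Huang (1996) does not require $f$ or $\mu$ to be smooth, so neither result contains the other.

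### 2.4. The necessity of concavity

Define the minimax regret
$$\mathcal R_n=\inf_{\check\eta}\ \sup\ ER(\check\eta).$$
The infimum is over all estimates with values in $H_K$, and the supremum is over all distributions satisfying Conditions 1 and 2.

**Theorem 2.4.** *Let $M$ be sufficiently large. For all large $n$, we have $\mathcal R_n\gtrsim n^{-2p/(2p+d)}$, even if arbitrary $K$-valued estimates are allowed. If the family is not concave on $K$, the following also hold.*

(i) *Suppose that $s$ is a set of $d$ continuous covariates, that $i$ and $j$ are two-level factors, and that $\mathcal S$ contains $s\cup\{i\}$ and $s\cup\{j\}$ but not $s\cup\{i,j\}$. Then $\mathcal R_n\gtrsim n^{-p/(2p+d)}$.*

(ii) *Suppose that all covariates are continuous, and that $\mathcal S$ contains every singleton but not $\{1,\dots,L\}$. Then $\mathcal R_n\gtrsim n^{-1/2}$.*

(iii) *In the setting of* (ii), *suppose that the family is two-sided nonconcave on $K$, that $B$ and $C$ are infinitely differentiable, and that $L\ge L_0(d,B,C,K)$. Then $\mathcal R_n\gtrsim n^{-p/(2p+d)}$.*

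Combining the upper and lower bounds gives a dichotomy.

**Corollary 2.1.** *Let $M$ be sufficiently large. For the models in Theorem 2.4(i),*
$$\mathcal R_n\asymp\begin{cases}n^{-2p/(2p+d)}&\text{if the family is concave on }K,\\ n^{-p/(2p+d)}&\text{otherwise.}\end{cases}$$
*For the models in Theorem 2.4(ii) with $p>d/2$, we have $\mathcal R_n=O(n^{-2p/(2p+d)})$ if and only if the family is concave on $K$. Under the hypotheses of Theorem 2.4(iii), $\mathcal R_n\asymp n^{-p/(2p+d)}$.*

**Example 1.** For the normal family with logarithmic link, the left side of (3) is $e^{\xi+\eta}-2e^{2\xi}$. Concavity therefore holds exactly when $k_+-k_-\le\log2$. For the gamma family with identity link, it holds exactly when $k_+\le2k_-$.

**Example 2.** For a binary response with success probability $F(t)$, we have $\ell=y\log F+(1-y)\log(1-F)$. If $F$ is the Cauchy distribution function, $(\log F)''$ is positive far in the left tail and $(\log(1-F))''$ is positive far in the right tail. The family is thus two-sided nonconcave on $[-k,k]$ for large $k$.

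**Remark 3.** In the cases of (ii) not covered by (iii), we have not determined the exact rate. We also make no claim that the estimates can be computed efficiently.

## 3. Preliminaries

Given a set $s$ of covariates, choose two values for each covariate in $s$ and one value for each of the others. The *alternating sum* of $h$ over $s$ is its sum over the resulting $2^{\#(s)}$ points, with a factor $-1$ for each use of a second value. It vanishes if $h$ is a sum of functions each of which omits some covariate in $s$.

**Lemma 3.1.** *Each $h\in H_K$ equals $\sum_{s\in\mathcal S}h_s(x_s)$ a.e., with $|h_s|\le2^L\max(|k_-|,|k_+|)$.*

*Proof.* Use the usual ANOVA decomposition of the bounded function $h$ under the product measure $\nu$. Its $s$-component is an average of alternating sums over $s$. It therefore obeys the bound, and it vanishes for $s\notin\mathcal S$. □

Write $P_n$ for the empirical mean and $P$ for the expectation.

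**Lemma 3.2.** *Let $G$ be an $N$-dimensional linear space of functions that are constant on cells, and let $Z$ be a square-integrable function of $(X,Y)$. Then*
$$E\sup_U|(P_n-P)Z1_U(X)|\le c\,(N\,EZ^2/n)^{1/2},$$
*where $U$ ranges over the sets $\{g>0\}$ and $\{g\ge0\}$, $g\in G$, and $c$ is universal.*

*Proof.* The sets $\{g>0\}$ have VC dimension at most $N$. Apply Theorem 2.6.4 of van der Vaart and Wellner (1996) to measures reweighted by $Z^2$. It shows that the functions $Z1_{\{g>0\}}$ have uniform $L_2$ entropy $O(N\log(2/\delta))$ at relative radius $\delta$. Their Theorem 2.14.1 then gives the bound. The sets $\{g\ge0\}$ are handled by taking complements. □

The next lemma is a form of the contraction principle of Ledoux and Talagrand (1991).

**Lemma 3.3.** *Let $\epsilon_i$ be independent random signs. Let $a,F_i,G_i$ be bounded functions of an index $g$, with $|F_i(g)-F_i(g')|\le|G_i(g)-G_i(g')|$ for all $g,g'$. Then*
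$$E\sup_g\Big\{a(g)+\sum_i\epsilon_iF_i(g)\Big\}\le E\sup_g\Big\{a(g)+\sum_i\epsilon_iG_i(g)\Big\}.$$

*Proof.* For one sign, twice the left side equals $\sup_{g,g'}\{a(g)+a(g')+|F_1(g)-F_1(g')|\}$, and the claim follows. In general, replace the $F_i$ one at a time, conditioning on the other signs. □

An array indexed by $\mathbb N^L$ is *separately exchangeable* if its law is unchanged by permuting the values of any one index. The following theorem is due to Aldous and Hoover; see Kallenberg (2005, Chapter 7).

**Lemma 3.4.** *A separately exchangeable array with entries in a compact metric space has the same law as an array*
$$F\big((U_{r,i_r})_{r\subset\{1,\dots,L\}}\big),\qquad i\in\mathbb N^L,$$
*where $F$ is Borel, $i_r=(i_l)_{l\in r}$, and the $U_{r,i_r}$ are independent and uniform on $[0,1]$.*

## 4. Proof of Theorem 2.1

Let $h_j\in H_K$ satisfy $R(h_j)\to0$, and let $h_{j,s}$ be the components given by Lemma 3.1. For each $l$, let $X_l^1,X_l^2,\dots$ be uniform on $\mathcal X_l$, with all these variables independent. For $i\in\mathbb N^L$, put $X^i=(X_1^{i_1},\dots,X_L^{i_L})$.

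The array $\big(X^i,(h_{j,s}(X^i_s))_{s\in\mathcal S}\big)$ is separately exchangeable, and its entries lie in a fixed compact set. Along a subsequence, it converges in law to a separately exchangeable array $\big(X^i,(W_s^i)_{s\in\mathcal S}\big)$. In the limit, the covariates have their original joint law, $W_s^i$ depends on $i$ only through $i_s$, and $W^i=\sum_sW_s^i$ lies in $K$. Drop the superscript when $i=(1,\dots,1)$. By continuity,
$$E\{q(X)B(W)-f(X)C(W)\}=V.\tag{4}$$

Represent the limit as in Lemma 3.4, and write $U_r$ for the uniform variables attached to $(1,\dots,1)$. Consider a second index that agrees with $(1,\dots,1)$ exactly on $s$. The two entries are conditionally independent and identically distributed given $(U_r)_{r\subset s}$, and their $W_s$-coordinates coincide. Hence
$$W_s=F_s\big((U_r)_{r\subset s}\big)\quad\text{a.s.}$$
for a Borel function $F_s$. In the same way, $X_l$ is a function of $(U_\emptyset,U_{\{l\}})$.

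Given $U_\emptyset$, the variables $X_l^1,X_l^2,\dots$ are independent and identically distributed. By the law of large numbers, their conditional law is uniform. The pairs $(X_l,U_{\{l\}})$, $1\le l\le L$, are also conditionally independent given $U_\emptyset$.

We may therefore generate the same joint law in another order. Draw $X$ from $\nu$ and, independently, a vector of independent uniform variables
$$\Omega=\big(U_\emptyset,\ (U_l')_{l\le L},\ (U_r)_{\#(r)\ge2}\big).$$
Then let $U_{\{l\}}$ be the $U_l'$-quantile of its conditional law given $(U_\emptyset,X_l)$.

Now $W_s$ is a function of $\Omega$ and $X_s$. Thus $W=h_\Omega(X)$, where $h_\Omega\in H_K$ almost surely. By (4), $E\Lambda(h_\Omega)=V$, so almost every $h_\Omega$ is a best approximation.

If the best approximation is unique, then $W=\eta^*(X)$ a.s. Along the subsequence, $\|h_j-g\|\to\|\eta^*-g\|$ for every continuous $g$. Taking $g$ close to $\eta^*$ gives $\|h_j-\eta^*\|\to0$ along it. Every subsequence has a further subsequence of this kind, which completes the proof. □

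## 5. Proofs of Theorems 2.2 and 2.3

Put $\varepsilon=n^{-p/(2p+d)}$, so that $J^{-p}+(J^d/n)^{1/2}\lesssim\varepsilon$.

### 5.1. Approximation error

Let $Q_0,\dots,Q_m$ be the orthonormal Legendre polynomials on $[0,1]$. Write each continuous coordinate as $x_l=(c_l+v_l)/J$, where $c_l$ indexes its interval and $v_l\in[0,1]$. Let $u$ have one coordinate $u_l\in(0,1)$ for each continuous covariate. Define $T_ux$ by replacing each $v_l$ with $u_l$, and set
$$w_u(x)=\prod_l\sum_{j=0}^mQ_j(u_l)Q_j(v_l).$$
Then $|w_u|\lesssim1$, and
$$\Pi\phi(x)=\int w_u(x)\,\phi(T_ux)\,du,\qquad \int\|\phi\circ T_u\|^2\,du=\|\phi\|^2.\tag{5}$$

The operator $\Pi$ is bounded in the supremum norm and reproduces polynomials on each cell. Taylor's theorem gives $\|\Pi q-q\|_\infty+\|\Pi f-f\|_\infty\lesssim\varepsilon$. Since $\Pi$ is self-adjoint,
$$E\tilde\Lambda(h)-\Lambda(h)=\int\{(\Pi q-q)B(h)-(\Pi f-f)C(h)\}.\tag{6}$$
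The bias is thus controlled without any smoothness of $h$.

### 5.2. Estimation error

Let $G$ be the space of sums $\sum_{s\in\mathcal S}g_s(x_s)$ in which every $g_s$ is constant on cells. Its dimension satisfies $N\lesssim J^d$. Let $G_K$ consist of the members of $G$ with range in $K$.

**Lemma 5.1.** *If $h\in H_K$, then $h\circ T_u\in G_K$ for almost every $u$, and*
$$\tilde\Lambda(h)-E\tilde\Lambda(h)=\int(P_n-P)\big\{w_u(X)\,\ell(Y,h(T_uX))\big\}\,du.$$

*Proof.* The map $T_u$ acts on each coordinate separately and is constant on cells, so $h\circ T_u\in G$. For uniform $u$, the image of a cell is uniformly distributed in that cell. There are finitely many cells, so the range of $h\circ T_u$ lies in $K$ for almost every $u$. The formula follows from (5). □

*Proof of Theorem 2.2.* The bias (6) is $O(\varepsilon)$ uniformly in $h$, because $B$ and $C$ are bounded. By Lemma 5.1,
$$\sup_{h\in H_K}|\tilde\Lambda(h)-E\tilde\Lambda(h)|\le\int\sup_{g\in G_K}\big|(P_n-P)\{w_u(X)\ell(Y,g(X))\}\big|\,du.$$

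Each of $B$ and $C$ is a constant plus a difference of two bounded, nonnegative, nondecreasing functions. For such a function $F$,
$$F(g)=\int_0^{\sup F}1\{F(g)>a\}\,da.$$
Since $G$ contains the constants, each set $\{F(g)>a\}$ is of the kind covered by Lemma 3.2. Apply that lemma with $Z=w_u(X)Y$ and with $Z=w_u(X)$. For every $u$, the expected supremum is $O((N/n)^{1/2})=O(\varepsilon)$.

Finally, $R(\hat\eta)\le2\sup_{H_K}|\tilde\Lambda-\Lambda|+1/n$. □

We now return to the assumptions of Section 2.1 on $B$, $C$ and $K$.

**Lemma 5.2.** *Suppose Condition 1 holds, and let $\eta^*$ be a best approximation. For $\lambda>0$, set*
$$Z_\lambda=\sup_{h\in H_K}\big\{(\tilde\Lambda-\Lambda)(h)-(\tilde\Lambda-\Lambda)(\eta^*)-\lambda\|h-\eta^*\|^2\big\}.$$
*Then $Z_\lambda\ge0$ and $EZ_\lambda\lesssim\varepsilon^2/\lambda$.*

*Proof.* Taking $h=\eta^*$ shows that $Z_\lambda\ge0$. The functions $B$ and $C$ are Lipschitz on $K$. By (6), the biases at $h$ and $\eta^*$ differ by
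$$O(\varepsilon)\|h-\eta^*\|\le\frac\lambda2\|h-\eta^*\|^2+O(\varepsilon^2/\lambda).$$

For the random part, fix $u$ such that $g_0=\eta^*\circ T_u\in G_K$, and put
$$F_g=w_u(X)\{\ell(Y,g(X))-\ell(Y,g_0(X))\}.$$
By Lemma 5.1 and the second identity in (5), it suffices to bound, uniformly in $u$,
$$E\sup_{g\in G_K}\Big\{(P_n-P)F_g-\frac\lambda2\|g-g_0\|^2\Big\}.$$

At the $i$th observation, $F_g$ is Lipschitz in $g(X_i)$ with constant $D_i=c(1+|Y_i|)$. Let $\phi_1,\dots,\phi_N$ be a basis of $G$ that is orthonormal in $L_2(\nu)$. Symmetrization and Lemma 3.3 bound the last expectation by
$$2E\sup_{v\in G}\Big\{\frac1n\sum_i\epsilon_iD_iv(X_i)-\frac\lambda4\|v\|^2\Big\}
=\frac2\lambda\sum_{j=1}^NE\Big(\frac1n\sum_i\epsilon_iD_i\phi_j(X_i)\Big)^2.$$
The right side is $O(N/(\lambda n))$, because $f$ and $E(Y^2\mid X)$ are bounded. □

*Proof of Theorem 2.3(i).* We first show that, for some $c>0$,
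$$R(h)\ge c\|h-\eta^*\|^2,\qquad h\in H_K.\tag{7}$$
If $\eta\in H$, this follows from (2) and Condition 2, with $\eta^*=\eta$.

Suppose instead that (3) holds. For $\xi\in K$, the affine function $y\mapsto\ell''(y,\xi)$ is nonpositive on $A(K)$ and negative at $A(\xi)$. It is therefore negative in the interior of $A(K)$. By compactness and Condition 2, $\Lambda$ is strongly concave on the convex set $H_K$, which gives (7).

Inequality (7) implies uniqueness. With $\lambda=c/2$, the definition of $\hat\eta$ yields
$$R(\hat\eta)\le Z_\lambda+\lambda\|\hat\eta-\eta^*\|^2+1/n\le Z_\lambda+\tfrac12R(\hat\eta)+1/n.$$
Now apply Lemma 5.2 and (7). □

*Proof of Theorem 2.3(ii).* Put $D=\|B(\hat h_1)-B(\hat h_2)\|$ and $a_j=\|B(\hat h_j)-B(\eta^*)\|$. Compare $(\hat h_1,\hat h_2)$ with $(\hat h_1,\eta^*)$ and with $(\eta^*,\hat h_2)$, and add the two inequalities. This gives
$$\tilde\Lambda(\hat h_1)+\tilde\Lambda(\hat h_2)-2\tilde\Lambda(\eta^*)\ge\kappa(a_1^2+a_2^2)-2\kappa D^2-2/n.$$
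With $\lambda=\kappa(\min_KB')^2$, we also have
$$\Lambda(\hat h_j)-V\ge\tilde\Lambda(\hat h_j)-\tilde\Lambda(\eta^*)-\kappa a_j^2-Z_\lambda.$$
Consequently,
$$\tfrac12\{\Lambda(\hat h_1)+\Lambda(\hat h_2)\}\ge V-\kappa D^2-Z_\lambda-1/n.$$

On $B(K)$, the function $C\circ B^{-1}$ has second derivative at least $\min_K(A'/B')$. Since $f\ge1/M$,
$$\Lambda(\bar\eta)\ge\tfrac12\{\Lambda(\hat h_1)+\Lambda(\hat h_2)\}+\kappa D^2.$$
Thus $R(\bar\eta)\le Z_\lambda+1/n$, and Lemma 5.2 applies. □

## 6. Proof of Theorem 2.4

In this section, *smooth* means infinitely differentiable. Call a pair $(f,\mu)$ *regular* if both functions are smooth, $f>0$, and $\mu$ takes values in the interior of $A(K)$. Normalize $f$, and let $Y$ follow the exponential family with conditional mean $\mu$. The resulting distribution satisfies Conditions 1 and 2 for large $M$. Normalization does not change the best approximations, so we omit it in the constructions.

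### 6.1. Ties among best approximations

**Lemma 6.1.** *Let $(f,\mu)$ be regular, and let $x$ denote $k\ge0$ of the continuous covariates. Suppose that $h^0,h^1\in H_K$ and a smooth function $v$ on $\mathcal X$ have the following properties.*

(a) *For every Borel set $E\subset[0,1]^k$, the function $h^E$ that equals $h^1$ when $x\in E$ and $h^0$ otherwise is a best approximation.*

(b) *The function $b(x)$ obtained by integrating $fv\{B(h^1)-B(h^0)\}$ over the other covariates is not a.e. zero.*

*Then $\mathcal R_n\gtrsim n^{-p/(2p+k)}$ for sufficiently large $M$ and $n$.*

*Proof.* In this proof let $J=\lceil n^{1/(2p+k)}\rceil$ and $a=c_0J^{-p}$, where $0<c_0\le1$. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^k$, taking $\varphi=1$ if $k=0$. For signs $\omega_c$, $c\in\{0,\dots,J-1\}^k$, put
$$\varphi_\omega(x)=\sum_c\omega_c\varphi(Jx-c),\qquad \mu_\omega=\mu+av\varphi_\omega.$$
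For large $M$ and $n$, all pairs $(f,\mu_\omega)$ satisfy Conditions 1 and 2. By (2) and Pinsker's inequality, changing one sign changes the law of the sample by
$$O\big((na^2J^{-k})^{1/2}\big)=O(c_0)\tag{8}$$
in total variation.

The perturbed expected log-likelihood is $\Lambda(h)+a\int fv\varphi_\omega B(h)$. Compare an estimate $\check\eta\in H_K$ with $h^E$ for $E=\{\varphi_\omega b>0\}$. By (a), its regret under $\omega$ satisfies
$$a^{-1}R_\omega(\check\eta)\ge\int(\varphi_\omega b)_++\int fv\varphi_\omega B(h^0)-\int fv\varphi_\omega B(\check\eta).$$

Take expectations and average over $\omega$. The first term becomes $\frac12\int|\varphi_\omega||b|$. Since $|\varphi_\omega|$ is periodic with period $1/J$, this tends to $\frac12\int\varphi\int|b|>0$. The second term averages to zero. The third is a sum of $J^k$ terms, each equal to $\omega_c$ times a statistic of size $O(J^{-k})$. By (8), its average is $O(c_0)$. A small $c_0$ completes the proof. □

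For the first assertion of Theorem 2.4, use the same perturbations with $f=v=1$, with $\mu$ constant, and with $x$ consisting of $d$ continuous covariates from one member of $\mathcal S$. Then $A^{-1}(\mu_\omega)\in H_K$. By (2), every $K$-valued estimate has regret at least a constant times $\|A(\check\eta)-\mu_\omega\|^2$. Assouad's lemma and (8) give a lower bound of order $a^2$, as in the classical result of Stone (1982).

### 6.2. Proof of parts (i) and (ii)

Consider covariates $(x,z_1,z_2)$, where $x$ is a possibly empty vector of continuous covariates. Assume that $z_1$ and $z_2$ are both continuous or both take values in $\{0,1\}$. Suppose that $\mathcal S$ contains the index sets of $(x,z_1)$ and $(x,z_2)$ but not that of $(x,z_1,z_2)$. Call a function of these covariates *symmetric* if it is unchanged by exchanging $z_1$ and $z_2$.

We take $f$ and $\mu$ to depend only on $(x,z_1,z_2)$. Then $\Lambda(h)$ is the average of $\Lambda$ over the sections of $h$ obtained by fixing the remaining covariates. Almost every section belongs to $H_K$. By Theorem 2.1, a regular pair of this kind therefore has a best approximation depending only on $(x,z_1,z_2)$.

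**Lemma 6.2.** *If the family is not concave on $K$, there is a symmetric regular pair for which no symmetric function is a best approximation.*

*Proof.* By continuity, there are interior points $\xi$ of $K$ and $y_1$ of $A(K)$ with $\ell''(y_1,\xi)>0$. Choose $t>0$ such that $\xi\pm t\in K$ and
$$\gamma=\ell(y_1,\xi+t)+\ell(y_1,\xi-t)-2\ell(y_1,\xi)>0.$$

Call a coordinate *low* if it is at most $1/2$, and *high* otherwise. Let $U$ be the set on which $z_2$ is high while $z_1$ and all coordinates of $x$ are low. Let $U'$ be its image under the exchange of $z_1$ and $z_2$. Start with
$$(f,\mu)=\begin{cases}(\delta,y_1)&\text{on }U\cup U',\\ (1,A(\xi))&\text{elsewhere.}\end{cases}$$
Since
$$1_U-1_{U'}=1\{x\text{ low}\}\big(1\{z_2\text{ high}\}-1\{z_1\text{ high}\}\big),$$
the function $\xi+t(1_U-1_{U'})$ belongs to $H_K$. Hence
$$V\ge\Lambda(\xi)+\delta\gamma\,\nu(U).\tag{9}$$

Now let $h\in H_K$ be symmetric. Put $\Delta=h-\xi$ and $a^2=\int_{(U\cup U')^c}\Delta^2$. Draw one low and one high value of each coordinate, uniformly and independently. The alternating sum of $\Delta$ over the resulting points is zero.

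The point in $U$ and the point in $U'$ enter this sum with the same sign. By symmetry, their values of $\Delta$ are conditionally independent and identically distributed given the low value of $x$. Their product therefore has nonnegative mean. Solving for their sum and applying the Cauchy–Schwarz inequality gives $\int_{U\cup U'}\Delta^2\lesssim a^2$. By (2), with constants independent of $\delta$,
$$\Lambda(h)-\Lambda(\xi)\le-ca^2+O(\delta a)\le O(\delta^2).$$

Fix $\delta$ small. By (9), all symmetric members of $H_K$ have regret bounded away from zero. Finally, approximate $f$ and $\mu$ in $L_1$ by smooth symmetric functions with the same upper and lower bounds. This changes $\Lambda$ by an arbitrarily small amount uniformly on $H_K$, so the gap persists. □

For the pair in Lemma 6.2, let $h^0$ be a best approximation depending only on $(x,z_1,z_2)$. Put $h^1(x,z_1,z_2)=h^0(x,z_2,z_1)$. These two functions differ on a set of positive measure.

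For part (i), let $x$ consist of the covariates in $s$, and let $z_1,z_2$ be the two factors. Then
$$h^E-h^0=1_E(x)\{h^0(x,1,0)-h^0(x,0,1)\}(z_2-z_1)\in H.$$
Thus $h^E\in H_K$, and $\Lambda(h^E)=\Lambda(h^0)$ by symmetry of the pair. With $v=z_2-z_1$, the function $b(x)$ equals $B(h^0(x,1,0))-B(h^0(x,0,1))$ times a positive function. Lemma 6.1 applies with $k=d$.

For part (ii), choose a minimal set outside $\mathcal S$. It has at least two elements; write its covariates as $(x,z_1,z_2)$. All its proper subsets belong to $\mathcal S$, so $h^1\in H_K$, and $h^1$ is a second best approximation. Choose a smooth $v$ with $\int fv\{B(h^1)-B(h^0)\}\ne0$. Lemma 6.1 applies with $k=0$. □

### 6.3. Proof of part (iii)

Write the covariates as $(x,z)$, where $x\in[0,1]^d$ corresponds to a largest member of $\mathcal S$ and $z\in[0,1]^{L-d}$. We construct an additive function $r(z)$ and a number $t>0$ such that $r+t$ and $r-t$ are tied at every $x$ in a cube.

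Let $H'$ be the space of sums of bounded functions of at most $d$ coordinates of $z$. In Steps 1–3, integrals, inner products and norms refer to $z$.

**Step 1: auxiliary functions.** There are interior points $\xi_1<\eta_1$ and $\xi_2>\eta_2$ of $K$ with $\ell''(A(\eta_j),\xi_j)>0$. By (1), $B''(\xi_j)\ne0$, and $C''(\xi_j)/B''(\xi_j)$ lies strictly between $A(\xi_j)$ and $A(\eta_j)$. For $\xi$ near $\xi_j$ and small $t>0$, put
$$y_t(\xi)=\frac{C'(\xi+t)-C'(\xi-t)}{B'(\xi+t)-B'(\xi-t)},$$
so that
$$\ell'(y_t(\xi),\xi+t)=\ell'(y_t(\xi),\xi-t).\tag{10}$$

By continuity and (1), we can choose $\delta>0$ such that $[\xi_j-5\delta,\xi_j+5\delta]$ is interior to $K$ and the following hold uniformly for $|\xi-\xi_j|\le4\delta$, $0<t<\delta$ and $|\tau|\le t$:

- $|B'(\xi+t)-B'(\xi-t)|\gtrsim t$;
- $y_t(\xi)$ stays in a compact subset of the interior of $A(K)$;
- $(-1)^{j-1}\ell'(y_t(\xi),\xi+\tau)\gtrsim1$.

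Take $L_0>d$ with $d(k_+-k_-)/(L_0-d)\le\delta$. Let $\varrho:[0,1]\to K$ be smooth, equal to $k_-$ near $0$ and to $k_+$ near $1$. Put
$$r_0(z)=\frac1{L-d}\sum_l\varrho(z_l).$$
Let $\chi_j(z)\in[0,1]$ be smooth, equal to $1$ where $|r_0-\xi_j|\le2\delta$ and to $0$ where $|r_0-\xi_j|\ge3\delta$. Let $\beta_\pm(z)$ be smooth probability densities supported in $\{r_0=k_\pm\}$.

Choose a smooth probability density $\psi$ on $[0,1]$ supported in $\{|\varrho-\xi_1|\le\delta\}$. Define
$$\Gamma_l\zeta=\psi(z_l)\int\zeta\,dz_l,\qquad \Gamma=\sum_{\#(s)\le d}\ \prod_{l\in s}(I-\Gamma_l)\prod_{l\notin s}\Gamma_l,$$
where $s$ ranges over sets of coordinates of $z$. The operator $\Gamma$ preserves smoothness and is bounded in the supremum norm. Moreover,
$$\Gamma\zeta-\zeta\perp H',\qquad \operatorname{supp}\Gamma\zeta\subset\{|r_0-\xi_1|\le2\delta\}.\tag{11}$$
For the first property, note that the sum over all $s$ is the identity, and each omitted term integrates to zero in each of more than $d$ coordinates. For the second, each retained term vanishes unless all but at most $d$ coordinates lie in $\operatorname{supp}\psi$.

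**Step 2: a tie.** Let $r$ be the image of $r_0$ under the increasing affine map of $K$ onto $[k_-+t,k_+-t]$. Then $|r-r_0|\le t$. The additive functions $h_\pm=r\pm t$ take values in $K$, and $h_\pm=k_\pm$ on $\operatorname{supp}\beta_\pm$.

Fix an interior point $y_0$ of $A(K)$. For $\alpha>0$, $w>0$ and $\theta\in[0,2]$, set
$$\pi_+=\alpha t\theta\beta_+,\qquad \pi_-=\alpha t(2-\theta)\beta_-,$$
$$\zeta=\pi_++\pi_--\alpha\{\ell'(y_0,h_+)-\ell'(y_0,h_-)\},$$
$$f_0=\chi_1+w\chi_2+\alpha,\qquad q_0=(\chi_1+w\chi_2)\,y_t(r)+\alpha y_0+\frac{\Gamma\zeta}{B'(h_+)-B'(h_-)}.$$
Terms are taken to be zero off the supports of $\chi_j$ and $\Gamma\zeta$. The last term is $O(\alpha)$ uniformly in $t$ and $\theta$. It does not involve $w$, and it is supported where $\chi_1=1$. For small $\alpha$, therefore, $q_0/f_0$ is interior to $A(K)$.

Define
$$\Psi(g)=\int\{q_0B(g)-f_0C(g)\},\qquad \Phi(\tau)=\Psi(r+\tau),\qquad S_\pm=q_0B'(h_\pm)-f_0C'(h_\pm).$$
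By (10) and (11),
$$(S_+-\pi_+)-(S_-+\pi_-)=\Gamma\zeta-\zeta\perp H'.\tag{12}$$
Since $H'$ contains the constants, $\Phi'(t)-\Phi'(-t)=2\alpha t$.

We now choose the parameters. By Step 1,
$$\frac{\Phi(t)-\Phi(-t)}{2t}=a_1-wa_2+O(\alpha).$$
Here $a_1,a_2\asymp1$ uniformly in $t$, and the last term is affine in $\theta$ and free of $w$. Fix $\alpha$ small. There is then a value $w=w(\theta,t)\asymp1$, continuous in $\theta$, for which $\Phi(t)=\Phi(-t)$.

The mean of $\Phi''$ over $[-t,t]$ is $\alpha$, and $\Phi'''$ is uniformly bounded. Fix $t$ so small that $\Phi''\ge\alpha/2$ on $[-t,t]$ for every $\theta$. Then
$$\Phi(\tau)\le\Phi(t)-\tfrac14\alpha t\,(t-|\tau|),\qquad|\tau|\le t.\tag{13}$$

Also $\Phi'(-t)<0<\Phi'(t)$. Hence $\theta\mapsto\Phi'(t)/(\alpha t)$ maps $[0,2]$ continuously into itself. Let $\theta$ be a fixed point. The smooth function $S=S_+-\pi_+$ then satisfies $\int S=0$. All these parameters are fixed from now on.

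**Step 3: a global inequality.** Let $g\in H'$ take values in $K$. Write $g=r+\tau+e$, where $\tau$ is constant and $\int e=0$. We claim that
$$\Psi(g)\le\Phi(t)+\langle S,e\rangle+O(\|e\|^2).\tag{14}$$

Integrating $g\le k_+$ against $\beta_+$ and $g\ge k_-$ against $\beta_-$ gives $|\tau|\le t+O(\|e\|)$. Let $c_1$ be a large constant. If $t-|\tau|\ge c_1\|e\|$, then (13) gives
$$\Psi(g)\le\Phi(\tau)+O(\|e\|)\le\Phi(t)-\|S\|\,\|e\|,$$
which implies (14).

Otherwise $\|g-h_\pm\|\lesssim\|e\|$ for one choice of sign. For that sign, Taylor's theorem gives
$$\Psi(g)\le\Phi(t)+\langle S_\pm,g-h_\pm\rangle+O(\|e\|^2).$$
We have $\langle\pi_+,g-h_+\rangle\le0$ and $\langle\pi_-,g-h_-\rangle\ge0$. By (12) and $\int S=0$,
$$\langle S_\pm,g-h_\pm\rangle\le\langle S_\pm\mp\pi_\pm,\ g-h_\pm\rangle=\langle S,e\rangle.$$
This proves (14).

**Step 4: the distribution.** Let $\sigma_0$ be smooth on $[0,1]$, equal to $1$ on $[0,1/2]$, and of integral zero. Put $\sigma(x)=\prod_{l=1}^d\sigma_0(x_l)$. Let $\chi(x)\in[0,1]$ be smooth, equal to $0$ on $D=[0,1/4]^d$ and to $1$ off $[0,1/2]^d$. Thus $\chi=1$ wherever $\sigma\ne1$. For a large constant $W$, set
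$$f=f_0+W\chi,\qquad q=q_0+W\chi A(h_+)-(1-\sigma)\frac{\Gamma S}{B'(h_+)},\qquad\mu=q/f.$$

Where the last term of $q$ is nonzero, $\chi=1$ and $|h_+-\xi_1|\le4\delta$. Hence $\mu$ is interior to $A(K)$ there for large $W$. Elsewhere, $\mu$ is a convex combination of $q_0/f_0$ and $A(h_+)$ with positive weight on the former. The pair $(f,\mu)$ is therefore regular.

Given $h\in H_K$, put $\Delta=h-h_+$ and $e=\Delta-\int\Delta\,dz$. By Lemma 3.1, $h(x,\cdot)\in H'$ for almost every $x$. By (11), $\langle\Gamma S,\Delta(x,\cdot)\rangle=\langle S,e(x,\cdot)\rangle$.

Apply (14) to the part of $\Lambda$ coming from $(f_0,q_0)$, apply (2) to the part containing $W$, and expand $B$ about $h_+$ in the remaining part. With positive constants independent of $W$, we obtain
$$\Lambda(h)-\Lambda(h_+)\le\int\sigma(x)\langle S,e(x,\cdot)\rangle\,dx+c_2\iint e^2-(c_3W-c_4)\iint\chi\Delta^2.$$

A component involving all $d$ coordinates of $x$ involves no coordinate of $z$, and so does not contribute to $e$. Hence $e$ is a sum of functions each of which omits a coordinate of $x$. This has two consequences. First, the integral against $\sigma$ vanishes. Second, the alternating sum of $e$ over $x$ vanishes. Using one low and one high value of each coordinate, as in Lemma 6.2, we get
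$$\iint e^2\lesssim\iint_{x\notin[0,1/2]^d}e^2\le\iint\chi\Delta^2.$$
It follows that $h_+$ is a best approximation when $W$ is large.

For $x\in D$ we have $(f,q)=(f_0,q_0)$, and $\Psi(h_-)=\Psi(h_+)$. Therefore $h_+-2t1_{E\cap D}(x)$ is a best approximation for every Borel set $E$. Apply Lemma 6.1 with $k=d$, $h^0=h_+$, $h^1=h_+-2t1_D(x)$ and $v=1$. Condition (b) holds because $B$ is strictly increasing. This proves part (iii) and completes the proof of Theorem 2.4. □
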